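# Surrogate-Based Promising Area Search with One Simulation per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Hu (2018) introduced surrogate-based promising area search (SPAS) and gave a local convergence theorem for polynomially growing sample sizes, with past observations discounted. We show that neither restriction is needed once the radius of each averaging ball is set by the amount of nearby data and extreme observations are truncated. The resulting algorithm converges almost surely to the set of local minimizers, even with one simulation per iteration. This requires a continuous objective on a compact convex set, uniformly integrable martingale difference noise, and a surrogate that stays close to the range of nearby estimates. For Lipschitz objectives in dimension $d$ and a bounded moment of order $p\in(1,2]$, with the algorithm tuned to $p$, the expected number of iterates with local optimality gap above $\epsilon$ is $O(\epsilon^{-d-p/(p-1)}\log(1/\epsilon))$. The exponent is minimax optimal. For the original deterministic radii and bounded noise, we weaken the sample size condition and remove the discounting. An example with nearest-neighbor interpolation shows that the new condition is sharp for power-law radii and that constant sample sizes can fail.

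**Keywords:** promising area search • shrinking ball methods • surrogate model approximation • local convergence

## 1. Introduction

In simulation optimization, each observation of the objective is noisy and often costly. An algorithm must therefore divide its budget between visiting new solutions and improving its estimates at old ones. For smooth objectives, this can be done through gradient estimates (Spall 1992) or local polynomial models (Chang et al. 2013). Without smoothness, random search is the usual choice.

Two random search ideas underlie this paper. The shrinking ball method (Baumert and Smith 2002, Andradóttir and Prudius 2010) simulates each solution once and estimates its value by averaging over a small ball. COMPASS (Hong and Nelson 2006), designed for discrete problems, confines sampling to a promising area around the incumbent. Fan and Hu (2018) joined the two in SPAS, which centers the promising area at the minimizer of a surrogate fitted to the ball averages.

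The main theorem of Fan and Hu states that SPAS converges almost surely to the set of local minimizers. It assumes a Lipschitz objective, bounded noise, and uniformly Lipschitz interpolating surrogates. It also requires the sample size $N_k$ of iteration $k$ to grow polynomially and the weight $\alpha_k$ on past observations to vanish. Fan and Hu conjectured that a constant sample size would suffice, and asked whether a martingale argument could remove the discounting.

Both goals have been reached for *global* search. Kiatsupaibul et al. (2018) gave a martingale analysis of single-observation search. Zhang and Hu (2022) obtained convergence and a finite-time bound for a single-observation method that retains all past information. Rates are also known for Gaussian process-based search (Wang et al. 2025) and blind random search (Zhou and Spall 2026). These methods keep sampling the whole solution space. SPAS does not: it may leave a region for an arbitrarily long time, and on its return the balls there may have become too small to hold any data. To our knowledge, the two questions have remained open for this kind of search.

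In this paper, we address both questions for surrogates that stay close to the range of nearby estimates (Assumption 3). This class contains the one used by Fan and Hu.

1. *Any sample size suffices with local radii.* We let a ball shrink only when enough observations lie near its center, and we truncate extreme observations. SPAS then converges almost surely for every sequence $N_k\ge1$, with no discounting, for continuous objectives and uniformly integrable noise. Every limit point is optimal in a ball of prescribed radius, and the objective values converge (Theorem 1).
2. *The rate is optimal up to a logarithm.* For Lipschitz objectives and a bounded $p$th moment, we bound the expected number of inaccurate iterates when the algorithm is tuned to $p$ (Theorem 2). No method has a better exponent (Theorem 5).
3. *Deterministic radii have a sample size threshold.* With radii $r_k$, bounded noise, and $n_k$ observations in total, the original algorithm converges for all weights if $N_kr_k^d/\log n_k\to\infty$. This contains the theorem of Fan and Hu (Theorem 3). If $N_kr_k^d=O(\log(1/r_k))$, as for constant $N_k$, it can fail with probability one. The example uses nearest-neighbor interpolation and promising areas that are small relative to the domain (Theorem 4).

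Several ingredients have precedents. Andradóttir and Prudius (2010) choose radii by counting points, with a required count that grows with the iteration number. Tying resolution to local counts is the principle of the zooming algorithm (Kleinberg et al. 2008). Truncated means come from heavy-tailed bandits (Bubeck et al. 2013). Our exponent is known for global methods (Yakowitz et al. 2000, Lu et al. 2019; see Du and Hong 2026 for a review); the new point is that promising area search attains it for local optimality. The use of bounded sampling densities to control adaptivity is familiar from smoothed online learning (Haghtalab et al. 2021, Block et al. 2024).

Section 2 describes the algorithm, and Section 3 establishes its convergence and rate. Section 4 gives two examples that delimit these results. Section 5 concludes.

## 2. Promising Area Search with Local Radii

The problem is
$$\min_{x\in\mathbb X}\{H(x)=E[h(x,\phi)]\},\tag{1}$$
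where $\mathbb X\subset\mathbb R^d$ is compact and convex with nonempty interior, and only simulation outputs $h(x,\phi)$ are observed. We scale $\mathbb X$ to have diameter one and put $B(x,r)=\{y\in\mathbb X:\|y-x\|<r\}$.

Let $\mathcal M$ be the set of local minimizers. For $\delta\in(0,1]$ and $s>0$, define
$$\mathcal M_\delta=\{x\in\mathbb X:H(x)\le H(y)\ \ \forall y\in B(x,\delta)\}\subseteq\mathcal M,\qquad G_s(x)=H(x)-\min_{y\in\mathbb X,\,\|y-x\|\le s}H(y).$$
We call $G_s$ the local optimality gap.

### 2.1. Algorithm Description

Let $y_1,y_2,\dots$ be the sampled solutions and $Y_1,Y_2,\dots$ their simulation outputs. Iteration $k$ samples a set $\Lambda_k$ of $N_k$ solutions, where the $N_k\ge1$ are deterministic. Put $V_k=\Lambda_1\cup\dots\cup\Lambda_k$ and $n_k=N_1+\dots+N_k$.

The estimator of Fan and Hu (2018) uses *deterministic radii* $r_k\to0$ and weights $\alpha_k\in[0,1]$:
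$$\tilde H_k(x)=\alpha_k\operatorname{ave}\{Y_i:y_i\in B(x,r_k)\cap V_k\}+(1-\alpha_k)\operatorname{ave}\{Y_i:y_i\in B(x,r_k)\cap\Lambda_k\}.\tag{2}$$
If the second set is empty, we use the first average alone.

Our estimator uses *local radii*. Fix $q\ge2$, and for $j=0,1,\dots$ put
$$\rho_j=2^{-j},\qquad m_j=\lceil(j+1)2^{qj}\rceil,\qquad T_j=2^{(q-1)j}.$$
For $x\in V_k$, let $j_k(x)$ be the largest $j$ with $|B(x,\rho_j)\cap V_k|\ge m_j$. Writing $[Y]_T$ for $Y$ truncated to $[-T,T]$, set
$$\tilde H_k(x)=\operatorname{ave}\{[Y_i]_{T_j}:y_i\in B(x,\rho_j)\cap V_k\},\qquad j=j_k(x).\tag{3}$$
Old and new observations receive equal weight. For bounded outputs, the truncation is inactive at all large $j$.

### 2.2. Algorithmic Steps

*Step 0.* Choose $\delta\in(0,1]$, and set $P_0=\mathbb X$ and $k=1$.

*Step 1.* Draw $N_k$ independent uniform points from $P_{k-1}$ and simulate each once. Compute $\tilde H_k$ on $V_k$ from (3), or from (2) for the original algorithm.

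*Step 2.* Fit a surrogate $S_k$ to these estimates.

*Step 3.* Choose $x_k^*\in\arg\min_{P_{k-1}}S_k$ and a closed convex set $P_k$ with $B(x_k^*,\delta)\subseteq P_k\subseteq\mathbb X$. Increase $k$ by one and return to Step 1.

The promising area of Fan and Hu can be written as
$$P_k=\{y\in\mathbb X:\langle y-x_k^*,x-x_k^*\rangle\le\|x-x_k^*\|(\delta+\|x-x_k^*\|/2)\ \ \forall x\in V_k\},\tag{4}$$
which is one admissible choice. Only Theorem 4 uses this particular form. We assume that the minimum in Step 3 is attained and that all choices are measurable.

## 3. Local Convergence

Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ iterations. For $y_i\in\Lambda_k$, let $\mathcal G_i$ be generated by $\mathcal F_{k-1}$, $\Lambda_k$, and $Y_1,\dots,Y_{i-1}$.

**Assumption 1 (A1).** *$H$ is continuous. Its modulus of continuity is denoted by $\omega$.*

**Assumption 2 (A2).** *$E[Y_i\mid\mathcal G_i]=H(y_i)$. There is a deterministic nonincreasing function $\psi$ with $\psi(T)\to0$ as $T\to\infty$ such that $E[\min\{|Y_i|,Y_i^2/T\}\mid\mathcal G_i]\le\psi(T)$ for all $i$ and $T\ge1$.*

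**Assumption 3 (A3).** *There is a constant $L_2\ge1$ such that, for all $k$ and $y\in\mathbb X$, with $\ell=L_2\,d(y,V_k)$,*
$$\min_{x\in V_k,\ \|x-y\|\le\ell}\tilde H_k(x)-\ell\ \le\ S_k(y)\ \le\ \max_{x\in V_k,\ \|x-y\|\le\ell}\tilde H_k(x)+\ell.$$

A2 says that the conditional laws of the outputs are uniformly integrable. It covers, for example, i.i.d. centered additive noise with only a first moment.

Uniformly Lipschitz interpolants satisfy A3. However, their existence is a condition on the data: a ball average jumps when a point crosses the boundary of the ball, so very close solutions can receive quite different estimates. In contrast, A3 can always be met. Nearest-neighbor interpolation satisfies it with $L_2=1$, and the inequalities can be imposed on a radial basis function or kriging model by clipping its predictions.

We use A3 in the following form. If $d(y,V_k)\le r$, and $|\tilde H_k(x)-H(x)|\le\epsilon$ for all $x\in V_k$ within $L_2r$ of $y$, then
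$$|S_k(y)-H(y)|\le\epsilon+\omega(L_2r)+L_2r.\tag{5}$$

Let $P\subseteq\mathbb X$ be convex with positive volume, $x\in P$, and $r\le1$. The set $x+r(P-x)$ lies in $P$ and within distance $r$ of $x$, so
$$\operatorname{Vol}(B(x,r)\cap P)\ge r^d\operatorname{Vol}(P).\tag{6}$$
Hence a maximal $r$-separated subset of $P$ has at most $(2/r)^d$ points. We call it an *$r$-net*; the open $r$-balls around its points cover $P$. Inequality (6) also shows that every sampling density is at most $1/(\delta^d\operatorname{Vol}(\mathbb X))$.

Fix $s\in[\delta/2,\delta)$ and put $\gamma=(\delta-s)/2\le s/2$. Partition $\mathbb X$ into $M\le(4/\gamma)^d$ Borel *cells* of diameter at most $\gamma$. For a cell $Q$, put $Q^s=\{y\in\mathbb X:d(y,Q)\le s\}$. A *visit* to $Q$ is an index $l$ with $x_l^*\in Q$. The cells are used only in the analysis.

We write $\kappa=d+q$ and let $C$ denote constants that may change from line to line. We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $e^u$ with probability at most $e^{-u}$.

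### 3.1. Convergence for Arbitrary Sample Sizes

The first lemma shows that visits to a cell produce data around it, however far apart in time they occur.

**Lemma 1.** *Let $0<r\le\gamma/(L_2+1)$, $m\ge1$, and $u>0$. With probability at least $1-(4/r)^de^{-u}$, the following holds for every $k$ and every cell $Q$ with at least $2(2/r)^d(m+u)$ visits before $k$. If $y\in Q^s$ and $x\in\mathbb X$ is within $L_2r$ of $y$, then $|B(x,r)\cap V_k|\ge m$. In particular, $d(y,V_k)<r$.*

**Proof.** Put $\pi=(r/2)^d$, and let $z$ belong to an $(r/2)$-net of $\mathbb X$. Let $I_l$ indicate that $z\in P_l$, and let $X_l$ indicate that the first point of iteration $l+1$ falls in $B(z,r/2)$. When $I_l=1$, (6) gives
$$E[e^{-X_l}\mid\mathcal F_l]\le1-(1-e^{-1})\pi\le e^{-\pi/2}.$$
Apply Ville's inequality to $\exp\sum_{l<k}I_l(\pi/2-X_l)$ and take a union bound over the net. With the stated probability,
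$$|B(z,r/2)\cap V_k|\ge\frac\pi2\sum_{l<k}I_l-u\qquad\text{for all }k\text{ and }z.$$
Given $x$, choose $z$ with $\|z-x\|<r/2$. Then $d(z,Q)<s+\gamma$, so at each visit $l$ to $Q$ we have $\|z-x_l^*\|<s+2\gamma=\delta$ and $I_l=1$. Since $B(z,r/2)\subseteq B(x,r)$, the claim follows. □

Next we record a standard bound for truncated martingale sums.

**Lemma 2.** *Assume A2. Let $I_i\in\{0,1\}$ be $\mathcal G_i$-measurable, $T\ge1$, and $u>0$. With probability at least $1-2e^{-u}$,*
$$\Big|\sum_{i\le n}I_i\big([Y_i]_T-H(y_i)\big)\Big|\le2\psi(T)\sum_{i\le n}I_i+2Tu\qquad\text{for all }n.\tag{7}$$
*If $I_i=0$ for $i<i_0$, the same bound holds conditionally on $\mathcal G_{i_0}$.*

**Proof.** Let $Z_i=[Y_i]_T-E[[Y_i]_T\mid\mathcal G_i]$. Then $|Z_i|\le2T$, and A2 gives
$$E[Z_i^2\mid\mathcal G_i]\le T\psi(T),\qquad|E[[Y_i]_T\mid\mathcal G_i]-H(y_i)|\le\psi(T).$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, both processes $\exp\sum_{i\le n}I_i\big(\pm Z_i/(2T)-\psi(T)/(4T)\big)$ are supermartingales. Apply Ville's inequality and add the truncation bias. □

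Lemma 2 does not apply directly to a ball centered at $y_i$, because $y_i$ depends on earlier noise. This is the correlation that led Fan and Hu to discount the past. The next lemma controls it.

Given $(r,T,u)$, call $y_i$ *reliable* if, for every $k$ with $y_i\in V_k$,
$$\big|\operatorname{ave}\{[Y_l]_T:y_l\in B(y_i,r)\cap V_k\}-H(y_i)\big|\le\omega(r)+2\psi(T)+\frac{4Tu}{|B(y_i,r)\cap V_k|}.\tag{8}$$

**Lemma 3.** *Assume A1 and A2. For $y_i\in\Lambda_k$, let $a_i\in\{0,1\}$ be determined by $\mathcal F_{k-1}$ and $y_1,\dots,y_{i-1}$. The probability that some $y_i$ with $a_i=1$ is unreliable is at most $3\delta^{-d}e^{-u/2}(1+E\sum_ia_i)$.*

**Proof.** Let $U_k$ be the set of $x\in\mathbb X$ for which (7), with $I_l=\mathbf 1\{y_l\in B(x,r)\}$, fails at some $n\le n_k$. These sets increase, and $U_k$ is determined by $\mathcal F_k$. By Lemma 2 and Fubini's theorem, $E\operatorname{Vol}(\bigcup_kU_k)\le2e^{-u}\operatorname{Vol}(\mathbb X)$. So, except with probability $2e^{-u/2}$, every $U_k$ has volume at most $e^{-u/2}\operatorname{Vol}(\mathbb X)$.

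For $y_i\in\Lambda_k$, the bound on the sampling density gives
$$P\big(a_i=1,\ \operatorname{Vol}(U_{k-1})\le e^{-u/2}\operatorname{Vol}(\mathbb X),\ y_i\in U_{k-1}\big)\le\delta^{-d}e^{-u/2}Ea_i.$$
If $y_i\notin U_{k-1}$, then (7) holds for the observations in $B(y_i,r)$ made before iteration $k$.

From iteration $k$ onward the center $y_i$ is known, so the conditional form of Lemma 2 applies to $I_l=\mathbf 1\{l>n_{k-1},\,y_l\in B(y_i,r)\}$. The probability that $a_i=1$ and this second bound fails is at most $2e^{-u}Ea_i$.

Adding the two bounds and using $|H(y_l)-H(y_i)|\le\omega(r)$ gives (8). Summing the failure probabilities over $i$ completes the proof. □

Infinitely many points are sampled, so a union bound over all of them would be useless. With local radii, only a limited number can ever use a given radius.

**Proposition 1.** *Assume A1 and A2, and use (3). There is a constant $A=A(d,q)$ such that, for each $j$, the following holds with probability at least $1-C2^{-(\kappa+1)j}$. For all $k$ and all $x\in V_k$ with $j_k(x)=j$,*
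$$|\tilde H_k(x)-H(x)|\le\omega(\rho_j)+2\psi(T_j)+4A\rho_j.$$

**Proof.** Write $\rho=\rho_{j+1}$ and $m=m_{j+1}$. For $y_i\in\Lambda_k$, put $a_i=1$ if there is an $x\in P_{k-1}$ such that $B(x,\rho)$ contains fewer than $m$ of $y_1,\dots,y_{i-1}$. If $j_{k'}(y_i)=j$ for some $k'$, then $x=y_i$ is such a point, so $a_i=1$.

Call $y_i$ *sparse* if fewer than $m$ of its predecessors lie in $B(y_i,\rho/2)$. A ball of radius $\rho/4$ contains at most $m$ sparse points. Hence there are at most $m(8/\rho)^d$ sparse points in the entire run.

If $a_i=1$, with witness $x$, then by (6) the point $y_i$ falls in $B(x,\rho/2)$ with conditional probability at least $(\rho/2)^d$. In that case it is sparse. Therefore
$$E\sum_ia_i\le m(16/\rho^2)^d.$$
This bound grows at most exponentially in $j$. Apply Lemma 3 with $(r,T,u)=(\rho_j,T_j,A(j+1))$ and $A\ge d+\kappa+1$ sufficiently large. The claim follows from (8), because $T_j(j+1)/m_j\le\rho_j$. □

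Define
$$\nu_J=\big\lceil2(2/\rho_J)^d(m_J+A(J+1))\big\rceil,\qquad\epsilon_J=2\omega(L_2\rho_J)+2\psi(T_J)+(4A+L_2)\rho_J.$$
Then $\nu_J\le C(J+1)2^{\kappa J}$ and $\epsilon_J\downarrow0$.

**Proposition 2.** *Assume A1–A3, and use (3). For every $J$ with $(L_2+1)\rho_J\le\gamma$, there is an event $\Omega_J$ with $P(\Omega_J^c)\le C2^{-(\kappa+1)J}$ on which the following holds. Whenever a cell $Q$ has at least $\nu_J$ visits before $k$, we have $|S_k-H|\le\epsilon_J$ on $Q^s$.*

**Proof.** Intersect the events of Proposition 1 for $j\ge J$ with the event of Lemma 1 for $(r,m,u)=(\rho_J,m_J,A(J+1))$. For $y\in Q^s$ we have $d(y,V_k)<\rho_J$, and every $x\in V_k$ within $L_2\rho_J$ of $y$ has $j_k(x)\ge J$. Now apply (5). □

It remains to turn accuracy into descent. The errors need not be summable, so the objective values could in principle drift upward. Fan and Hu (2018, Proposition 2) treat this step using a separation constant that depends on $k$ and is not shown to stay away from zero. We use a deterministic argument instead.

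**Lemma 4.** *Let $\epsilon>0$, and let $(x_k)$ be points of $\mathbb X$ indexed by a finite or infinite interval of positive integers. Suppose that consecutive points satisfy*
$$H(x_k)\le H(x_{k-1})-G_s(x_{k-1})+\epsilon.\tag{9}$$
*Then $H(x_l)\le H(x_k)+M\epsilon$ for all $l>k$, and $G_s(x_k)>(M+2)\epsilon$ for at most $2M+2$ indices.*

**Proof.** Let $\mu_k$ be the infimum of $H$ over the cell containing $x_k$. Cells have diameter at most $s$, so
$$\mu_k\le H(x_k)\le\mu_{k-1}+\epsilon.$$
For $l\ge k$, erase the loops from the sequence of cells containing $x_k,\dots,x_l$. At most $M-1$ transitions remain, and each raises the cell infimum by at most $\epsilon$. Thus
$$\mu_l\le\mu_k+(M-1)\epsilon.\tag{10}$$
For $l>k$, it follows that $H(x_l)\le\mu_{l-1}+\epsilon\le H(x_k)+M\epsilon$.

Now let $k$ be an index other than an endpoint, with $G_s(x_k)>(M+2)\epsilon$. Then
$$\mu_{k+1}\le H(x_{k+1})<H(x_k)-(M+1)\epsilon\le\mu_{k-1}-M\epsilon.$$
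By (10), $\mu_l<\mu_{k-1}$ for all $l>k$, so the sequence never returns to the cell of $x_{k-1}$ after time $k$. Hence $k-1$ is one of the last two times at which it occupies that cell. There are at most $2M$ such indices, and at most two endpoints. □

**Lemma 5.** *Let $I$ be an interval of iterations and $\nu\ge1$ an integer. Suppose that $|S_k-H|\le\epsilon$ on $Q^s$ whenever $k\in I$ and $Q$ has at least $\nu$ visits before $k$. Then $G_s(x_k^*)>2(M+2)\epsilon$ for at most $9M^2\nu$ indices $k\in I$. If $I$ is infinite, the iterates satisfy (9), with $2\epsilon$ in place of $\epsilon$, for all large $k$.*

**Proof.** Call $k$ *mature* if the cell of $x_k^*$ has at least $\nu$ visits before $k$. At most $M\nu$ indices are not mature.

If $k-1$ and $k$ are mature indices of $I$, then $S_k$ is $\epsilon$-accurate at $x_k^*$ and at every $y$ with $\|y-x_{k-1}^*\|\le s$. Each such $y$ lies in $P_{k-1}$, so
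$$H(x_k^*)\le S_k(x_k^*)+\epsilon\le S_k(y)+\epsilon\le H(y)+2\epsilon.$$
This is (9) with $2\epsilon$. The mature indices of $I$ form at most $M\nu+1$ intervals. Applying Lemma 4 to each bounds the count by $M\nu+(2M+2)(M\nu+1)\le9M^2\nu$. □

We can now prove the main result.

**Theorem 1.** *Assume A1–A3, and use the local radii (3). For any sample sizes $N_k\ge1$, with probability one, $H(x_k^*)$ converges and $d(x_k^*,\mathcal M_\delta)\to0$.*

**Proof.** Fix $s$. By the Borel–Cantelli lemma, $\Omega_J$ almost surely occurs for all large $J$. Proposition 2 and Lemma 5 then show that, for every $\epsilon>0$, the iterates satisfy (9) for all large $k$.

By Lemma 4, the upper and lower limits of $H(x_k^*)$ differ by at most $M\epsilon$, and $\limsup_kG_s(x_k^*)\le(M+2)\epsilon$. Since $M$ does not depend on $\epsilon$, $H(x_k^*)$ converges and $G_s(x_k^*)\to0$.

Almost surely, this holds simultaneously along a sequence $s\uparrow\delta$. Let $x$ be a limit point of the iterates and $y\in B(x,\delta)$, and choose $s>\|y-x\|$. Along a subsequence converging to $x$, we eventually have $H(x_k^*)\le H(y)+G_s(x_k^*)$. Hence $H(x)\le H(y)$, and $x\in\mathcal M_\delta$. Compactness of $\mathbb X$ gives $d(x_k^*,\mathcal M_\delta)\to0$. □

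### 3.2. Rate of Convergence

When $N_k=1$, the following bounds count simulation runs. The algorithm does not need to know $L_1$, $v$, or the target accuracy.

**Theorem 2.** *In the setting of Theorem 1, suppose that $H$ is $L_1$-Lipschitz and $E[|Y_i|^p\mid\mathcal G_i]\le v$, where $p=q/(q-1)$. Fix $s\in(0,\delta)$. There is a constant $C$, depending only on $d,q,\delta,s,L_1,L_2,v$, such that:*

*(a) For $0<\epsilon\le1$, $\ E\,\#\{k\ge1:G_s(x_k^*)>\epsilon\}\le C\epsilon^{-\kappa}\log(2/\epsilon)$.*

*(b) For $n\ge2$, $\ n^{-1}\sum_{k\le n}E\,G_s(x_k^*)\le C(\log n/n)^{1/\kappa}$.*

*If, in addition, distinct points of $\mathcal M_\delta$ have distinct objective values, then:*

*(c) Almost surely, $x_k^*$ converges to a point $x^*\in\mathcal M_\delta$, and $H(x_k^*)-H(x^*)=O((\log k/k)^{1/\kappa})$.*

**Proof.** Since $G_s$ increases with $s$, we may assume $s\ge\delta/2$. We can take $\psi(T)=vT^{1-p}$. Because $(p-1)(q-1)=1$, this gives $\epsilon_J\le C2^{-J}$.

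(a) Let $J_0$ be the least $J$ allowed in Proposition 2 with $2(M+2)\epsilon_J\le\epsilon$. Then $2^{J_0}\le C/\epsilon$. For each $J\ge J_0$, Lemma 5 bounds the count by $9M^2\nu_J$ on $\Omega_J$. Using the first such $J$ for which $\Omega_J$ occurs, the expectation is at most
$$9M^2\Big(\nu_{J_0}+\sum_{J\ge J_0}\nu_{J+1}P(\Omega_J^c)\Big)\le C(J_0+1)2^{\kappa J_0}.$$

(b) The left side equals $\int_0^{L_1}n^{-1}E\,\#\{k\le n:G_s(x_k^*)>\epsilon\}\,d\epsilon$. Bound the integrand by one for $\epsilon\le(\log n/n)^{1/\kappa}$, and use (a), at $\min\{\epsilon,1\}$, elsewhere.

(c) By Theorem 1, all limit points lie in $\mathcal M_\delta$ and have the same value, so there is only one, $x^*$. Choose $k_0$ so that $x_k^*\in B(x^*,\gamma/2)$ for $k\ge k_0$. Then $H(x_k^*)\ge H(x^*)$ for these $k$.

For $k>k_0$, some cell $Q$ meeting this ball has at least $(k-k_0)/M$ visits before $k$. Both $x^*$ and $x_k^*$ lie in $Q^s\cap P_{k-1}$. Let $J$ be the largest integer with $\nu_J\le(k-k_0)/M$. For large $k$, the event $\Omega_J$ occurs, and so
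$$H(x_k^*)-H(x^*)\le2\epsilon_J=O((\log k/k)^{1/\kappa}).\qquad\square$$

### 3.3. Deterministic Radii

The same lemmas strengthen the theory of the original algorithm.

**Theorem 3.** *Assume A1–A3, with outputs bounded by a constant, and use (2) with $r_k\to0$.*

*(a) If $N_kr_k^d/\log n_k\to\infty$, the conclusions of Theorem 1 hold for any weights $\alpha_k\in[0,1]$.*

*(b) If $N_k$ is bounded, $\alpha_k=1$, $r_k$ is nonincreasing, and $kr_k^d/\log k\to\infty$, then $n^{-1}\sum_{k\le n}G_s(x_k^*)\to0$ almost surely for every $s\in(0,\delta)$.*

**Proof.** Fix $\epsilon>0$. Choose $T\ge1$ larger than the bound on the outputs and with $2\psi(T)\le\epsilon$, so that truncation has no effect.

For each $k\ge2$, apply Lemma 3 with $r=r_k$, $u=6\log n_k$, and $a_i=\mathbf 1\{i\le n_k\}$. Also apply Lemma 2 to the observations of iteration $k$ in each of the $n_k$ balls $B(x,r_k)$, $x\in V_k$. The total failure probability is $O(n_k^{-2})$, which is summable. Almost surely, therefore, for all large $k$ and all $x\in V_k$, each average in (2) is within $3\epsilon$ of $H(x)$ provided that it has at least
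$$\lambda_k=24T\epsilon^{-1}\log n_k$$
terms.

(a) Put $\theta=1/(2L_2+2)$. A $\theta r_k$-net of $P_{k-1}$ has $O(r_k^{-d})=O(N_k)$ points. By (6) and the Chernoff bound, the ball of radius $\theta r_k$ around a net point receives at least $N_k(\theta r_k)^d/2$ new samples, except with probability $\exp(-N_k(\theta r_k)^d/8)$. For large $k$, this count exceeds $\lambda_k$ and this probability is at most $n_k^{-3}$. So almost surely all net balls receive $\lambda_k$ new samples for all large $k$.

Every $y\in P_{k-1}$ then has $d(y,V_k)<2\theta r_k$, and $B(x,r_k)$ contains a net ball whenever $\|x-y\|\le2L_2\theta r_k$. By (5), $|S_k-H|\le4\epsilon$ on $P_{k-1}$ for all large $k$. Thus (9) eventually holds with $8\epsilon$, and the proof of Theorem 1 applies.

(b) Assume $s\ge\delta/2$. For each large $n$, apply Lemma 1 with $(r,m,u)=(r_n,\lambda_n,3\log n)$. The failure probability is $O(n^{-2})$, and the required number of visits is $\nu=O(r_n^{-d}\log n)=o(n)$.

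For $k\le n$ we have $r_k\ge r_n$ and $\lambda_k\le\lambda_n$. By (5), the hypothesis of Lemma 5 therefore holds with accuracy $4\epsilon$ on $I=[k_0,n]$, for some finite $k_0$ and all large $n$. So only $o(n)$ of the first $n$ gaps exceed $8(M+2)\epsilon$. Since $G_s$ is bounded and $\epsilon$ is arbitrary, the claim follows. □

Under the assumptions of Fan and Hu (2018), $N_kr_k^d$ grows at least like a positive power of $k$, while $\log n_k=O(\log k)$. Their Theorem 1 is therefore a special case of part (a).

## 4. Analytical Examples

### 4.1. Failure of Deterministic Radii below the Threshold

In the following example, the iterates alternate between two minimizers on increasingly long time scales. Only one of them brings a noisy region into the promising area. Whenever that region comes back into view, its old observations are too sparse for the current radius.

**Theorem 4.** *Suppose that $\mathbb X$ contains a Euclidean ball of radius $2\delta$. Let $r_k\to0$ and $N_kr_k^d\le K\log(1/r_k)$ for some $K>0$ and all large $k$. There is a problem with a $1$-Lipschitz objective and bounded noise for which SPAS, with estimator (2), any weights, nearest-neighbor interpolation, and promising areas (4), satisfies*
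$$P\big(d(x_k^*,\mathcal M)\to0\big)=0.$$

**Proof.** *Construction.* Put $\eta=\delta/20$. Let $a_0$ be the center of the given ball and $e$ a unit vector, and set
$$a_1=a_0+10\eta e,\qquad c=a_0+25\eta e,\qquad A_i=B(a_i,\eta),\qquad R=B(c,\eta).$$
For integers $k_1<k_1'<k_2<k_2'<\cdots$, define
$$b_j=\sup_{k\ge k_j}\big(r_k+k^{-1/(2d)}\big),\qquad b_j'=n_{k_j'}^{-2}.$$
Choose these integers successively so that $\eta>b_1>b_1'>b_2>\cdots$ and $r_k\le n_{k_j}^{-2}$ for all $k\ge k_j'$. Then choose $w_j>0$ with $4w_{j+1}<w_j$ and $3w_j\le\min\{b_j-b_j',\,b_j'-b_{j+1}\}$.

Define $f_0$ and $f_1$ as follows. With $i=j\bmod2$, put
$$f_i(b_j')=w_j,\quad f_i(b_j)=2w_j,\quad f_{1-i}(b_j')=3w_j,\quad f_{1-i}(b_j)=4w_j.$$
Interpolate linearly, set $f_0(0)=f_1(0)=0$, and use slope one beyond $b_1$. Both functions are strictly increasing and $1$-Lipschitz, with $t-\eta\le f_i(t)\le t$. Let
$$H(x)=\min_{i=0,1}f_i(\|x-a_i\|).$$
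Then $0\le H\le1$, $\mathcal M=\{a_0,a_1\}$, and $H(x)=f_i(\|x-a_i\|)$ on $B(a_i,3\eta)$.

There is no noise outside $R$. In $R$, the noise is independent across runs. It equals $-2$ (a *low* observation) with probability $1-\theta$, and $2(1-\theta)/\theta$ otherwise. We choose $\theta\le1/2$ below.

*Behavior on the convergence event.* Let $\mathcal C=\{d(x_k^*,\mathcal M)\to0\}$. Almost surely on $\mathcal C$, the following hold for all large $k$.

(i) We have $x_k^*\in A_0\cup A_1$. Every point of $B(a_0,2\eta)\cup B(a_1,2\eta)$ lies in $P_k$ and within $k^{-1/(2d)}$ of $V_k$. For the last claim, use Lemma 1 with $s=15\eta$ and $(r,m,u)=(k^{-1/(2d)},1,k^{1/4})$. It requires $O(k^{3/4})$ visits, and some cell meeting $A_0\cup A_1$ has order $k$ visits.

(ii) We have $d(a_i,V_k)\ge n_k^{-2}$ for $i=0,1$. Indeed, $P(\|y_l-a_i\|<l^{-2})\le Cl^{-2}$ is summable, and $a_i$ itself is almost surely never sampled.

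(iii) If $x_k^*\in A_1$, then $R\subseteq B(x_k^*,\delta)\subseteq P_k$. If $x_k^*\in A_0$, then $R\cap P_k=\varnothing$. To see the latter, use in (4) the sampled point nearest to $a_0+\eta e$. By (i), and since $x_k^*\to a_0$ along these indices, it gives $\langle y-a_0,e\rangle\le20.5\eta+o(1)$ on $P_k$. On $R$, this quantity exceeds $24\eta$.

By (i), the values of $S_k$ on $A_i$ are eventually convex combinations of noise-free observations in $B(a_i,3\eta)$. In particular, they are nonnegative.

Let $j$ be large, $k\in[k_j,k_j']$, and $i=j\bmod2$. At the sampled point nearest to $a_i$, which lies in $P_{k-1}$, we have $S_k\le f_i(b_j)=2w_j$. By (ii), $S_k\ge f_{1-i}(b_j')=3w_j$ on $A_{1-i}$. Hence $x_k^*\in A_i$ throughout $[k_j,k_j']$.

For large even $j$, let $k$ be the first index after $k_j'$ with $x_{k-1}^*\in A_1$. By (iii), iterations $k_j+1,\dots,k-1$ sample no point of $R$, so $|V_{k-1}\cap R|\le n_{k_j}\le r_k^{-1/2}$. Thus the $\mathcal F_{k-1}$-measurable events
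$$D_k=\{R\subseteq P_{k-1},\ |V_{k-1}\cap R|\le r_k^{-1/2}\}$$
occur infinitely often, almost surely on $\mathcal C$.

*A misleading estimate.* Condition on $\mathcal F_{k-1}$, on the event $D_k$, with $k$ large. Write $N=N_k$ and $r=r_k$. Let $R'$ be the set of points of $B(c,\eta/2)$ at distance at least $r$ from $V_{k-1}$. The excluded volume is $O(r^{d-1/2})$, so the sampling probability $g$ of $R'$ is bounded below by a positive constant.

All balls $B(x,r)$ with $x\in R'$ lie in $R$. They have a common sampling probability $\pi\le C_1r^d$, where $C_1$ depends only on $\mathbb X$ and $\delta$. Let $W_k$ count the new points $x\in R'$ for which every observation in $B(x,r)$ is low, and put $\zeta=(1-\theta\pi)^{N-1}$. Separating pairs at distance at least $2r$ from closer pairs gives
$$EW_k=Ng(1-\theta)\zeta,\qquad E[W_k(W_k-1)]\le N^2\big(4g^2\zeta^2+2^{d+1}g\pi\zeta\big).$$

Take $\theta=\min\{1/2,1/(4C_1K)\}$. Then $\zeta\ge e^{-2\theta\pi N}\ge r^{1/2}$, so $\pi/\zeta\to0$. Moreover, $N\zeta\ge1/2$ for large $k$. This is immediate if $N\ge r^{-1/2}$, and otherwise $\pi N\le C_1r^{1/2}$ gives $\zeta\ge1/2$.

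Hence $EW_k^2\le C(EW_k)^2$, and the Cauchy–Schwarz inequality gives $P(W_k>0\mid\mathcal F_{k-1})\ge1/C$ on $D_k$. By the conditional Borel–Cantelli lemma, almost surely on $\mathcal C$, infinitely many $k$ satisfy both $D_k$ and $W_k>0$.

At such an iteration, some $x\in P_{k-1}$ has $S_k(x)\le-1$, whereas $S_k\ge0$ on $A_0\cup A_1$. This contradicts (i), so $P(\mathcal C)=0$. □

If $r_k$ decays like a power of $k$ and $N_k$ grows at most polynomially, Theorems 3(a) and 4 meet: $N_kr_k^d/\log k\to\infty$ is sufficient, and $N_kr_k^d=O(\log k)$ is not.

They also clarify the constant sample size conjecture. Under A3, it is false for every sequence of deterministic radii $r_k\to0$, true in the averaged sense of Theorem 3(b), and true for local radii. The surrogate in Theorem 4 is not Lipschitz, so the example does not address a version of the conjecture that keeps uniformly Lipschitz interpolation as a hypothesis.

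### 4.2. A Lower Bound for All Methods

The second example adapts the standard construction for Lipschitz bandits (Kleinberg et al. 2008, Lu et al. 2019) to the local gap.

**Theorem 5.** *Fix $s\in(0,1)$ and $q\ge2$. There is a constant $c_0>0$ such that, for every $n\ge1$ and every method that returns $\hat x$ after $n$ simulation runs, some problem satisfying the Lipschitz and moment conditions of Theorem 2 with $L_1=v=1$ has*
$$P\big(G_s(\hat x)\ge c_0n^{-1/\kappa}\big)\ge1/2.$$

**Proof.** Fix a closed Euclidean ball $B_0\subseteq\mathbb X$ of diameter at most $s/2$. Put $\epsilon=c_0n^{-1/\kappa}$ and $T=\epsilon^{1-q}$. For small $c_0$, we have $\epsilon\le s/2$, and $B_0$ contains $m\ge c_1\epsilon^{-d}$ disjoint balls $B(z_i,\epsilon)$, where $c_1>0$ is a constant. Decreasing $c_0$ further ensures $m\ge4\max\{1,n\epsilon^q\}$.

In problem $i$, a run at $x$ returns $-T$ with probability $(\epsilon-\|x-z_i\|)_+/T\le\epsilon^q$, and returns $d(x,B_0)$ otherwise. The objective
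$$H(x)=d(x,B_0)-(\epsilon-\|x-z_i\|)_+$$
is $1$-Lipschitz. The $p$th moments are at most one, since $T^{p-1}\epsilon=1$.

Every $x\notin B(z_i,\epsilon)$ has $G_s(x)\ge\epsilon$. If $\|x-z_i\|\le s$, compare $x$ with $z_i$. Otherwise $d(x,B_0)\ge s/2$, and we move a distance $s/2$ toward $B_0$.

Couple each problem with the reference problem that always returns $d(x,B_0)$. The two executions agree until an output $-T$ occurs. Summed over $i$, the probabilities of disagreement are at most $n\epsilon^q$, and the reference output lies in at most one of the balls. Hence some problem $i$ has $P(\hat x\in B(z_i,\epsilon))\le(1+n\epsilon^q)/m\le1/2$. □

With $N_k=1$, an iterate chosen uniformly from the first $n$ is such an output. So the exponent $\kappa=d+p/(p-1)$ in Theorem 2(a) and (b) cannot be improved.

## 5. Conclusions and Future Research

Under A1–A3, promising area search needs neither growing sample sizes nor discounting of past observations, provided that its averaging radii respond to local data. With one simulation per iteration, it converges almost surely to the set of local minimizers. For Lipschitz problems with a bounded $p$th moment, it attains the minimax rate up to a logarithm when tuned to $p$. With deterministic radii and bounded noise, discounting is still unnecessary, but a sample size condition remains.

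Several questions are left open. The constants in Theorem 2 depend on the number of cells and are unlikely to be sharp. The rate for the last iterate is proved only when the points of $\mathcal M_\delta$ have distinct values. Letting $\delta$ shrink might give faster rates near sharp minima, although Lemma 4 relies on a fixed partition. Finally, our results are theoretical, and the numerical performance of local radii remains to be studied.
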